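\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathbf 1}
\newcommand{\e}{\mathrm e}
\newcommand{\rmd}{\mathrm d}
\newcommand{\Arc}{A_{\rm rc}}
\newcommand{\Crc}{C_{\rm rc}}
\newcommand{\clL}{\mathcal L}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bW}{\mathbf W}
\newcommand{\bU}{\mathbf U}
\newcommand{\bY}{\mathbf Y}

\begin{document}
\title[Delayed stabilization by a controller of order one]
{Stabilization of nonautonomous linear parabolic equations with delayed inputs
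by a controller of order one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A nonautonomous linear parabolic equation is considered, with known coefficients,
finitely many actuators and sensors, and a known input delay of arbitrary length.
Kunisch and Rodrigues stabilize it by means of an observer and a predictor, which are
again parabolic equations. It is shown that one scalar linear ordinary differential
equation, with bounded time-dependent gains, can take the place of both, provided that
the undelayed equation is stabilizable and detectable with some exponential
rate~$\mu_0>0$. Every rate below~$\mu_0$ is achieved, together with input-to-state
stability and tolerance to small measurable fluctuations of the delay. No periodicity,
spectral gap, or exponential dichotomy is required. The two hypotheses are necessary
for any controller to give input-to-state stability with rate~$\mu_0$ and linear gain,
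and an example shows that order one cannot be lowered to order zero in general. The
gains come from an ergodic existence argument. Explicit formulas are given when
nominal feedback and injection operators with large enough rates are available.
\end{abstract}

\maketitle

\section{Introduction}
A feedback law has to be evaluated while the process it controls is running. It
therefore matters how many variables the controller must store and update. This
number is called the order of the controller. It tends to be large if the state is
only partially measured, and larger still if the input reaches the process with a delay.

We study this question for linear parabolic equations
\begin{equation}\label{plant}
\dot y(t)+Ay(t)+\Arc(t)y(t)=Bu(t-\vartheta(t))+f(t),\qquad w(t)=Wy(t)+\zeta(t),
\end{equation}
in a Hilbert space~$H$. The operator~$A$ models diffusion and~$\Arc(t)$ models reaction
and convection. The input~$u(t)\in\R^m$ tunes~$m$ actuators, and the output~$w(t)$
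belongs to a Hilbert space~$Y$, which is finite-dimensional if there are finitely many
sensors. The forcing~$f$ and the measurement error~$\zeta$ are unknown. The
delay~$\vartheta(t)$ is equal, or close, to a known constant~$\tau\ge0$.

Our aim is to stabilize~\eqref{plant} by a controller of order one,
\begin{equation}\label{ctrl}
\dot\xi(t)=-a\xi(t)+(\ell(t),w(t))_Y,\qquad u(t)=\xi(t)k(t),\qquad \xi(t)\in\R.
\end{equation}
Here~$a>0$ is a constant, and~$\ell(t)\in Y$ and~$k(t)\in\R^m$ are bounded gains. They
are determined by the model and do not depend on the measurements.

\subsection{On the novelties}
The starting point is the work of Kunisch and Rodrigues~\cite{KR}. They assume that
$-A-\Arc+BK$ and~$-A-\Arc+LW$ are stable, with rates~$\mu_1>0$ and~$\mu_2\ge0$, for some
operators~$K$ and~$L$. A Luenberger observer gives an estimate~$\widehat y(t)$. For
each~$t$, a further parabolic equation is solved on~$(t,t+\tau)$, using the stored
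input, to predict the state (cf.~\cite{Artstein}). Their main result
\cite[Thm.~4.2]{KR} bounds~$y$ by a decaying term plus a multiple of the estimation
error. Exponential stability follows if~$\mu_2>0$; see~\cite[Thm.~5.1]{KR}. This
controller has infinite order.

Our main result, Theorem~\ref{T:main}, reduces the order to one. Suppose that the
undelayed equation is stabilizable and detectable with a rate~$\mu_0>0$; in the
situation above, with~$\mu_2>0$, we can take~$\mu_0=\min\{\mu_1,\mu_2\}$. Then, for
every~$\tau\ge0$ and~$\mu\in(0,\mu_0)$, a controller~\eqref{ctrl} gives input-to-state
stability with rate~$\mu$. No actuator or sensor is added, whatever the length of the
delay and the number of unstable directions. The result is sharp in two respects.
Order zero does not suffice in general (Theorem~\ref{T:static}). Moreover, the supremum
of the rates of input-to-state stability does not increase if nonlinear controllers of
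infinite order are allowed, even without delay (Theorem~\ref{T:opt}).

If only~$\mu_2=0$ is assumed, as in~\cite[Thm.~4.2]{KR}, we keep the observer and replace
the predictor by~\eqref{ctrl}; see Corollary~\ref{C:obs}. Unlike the results
in~\cite{KR}, ours always require a strict inequality between the achieved rate and the
nominal one.

For autonomous parabolic equations, controllers of finite order are well understood.
Input delays are treated in~\cite{KatzFridman,LhachemiPrieur}, with observers for a
sufficiently large number of modes. Recent contributions include~\cite{LiFridmanWeiss},
on regulation with delayed measurements, and~\cite{NatarajanPaunonen}, on order
reduction in the undelayed case, where the reduced order must still be large enough.
Necessary and sufficient conditions for sampled-data controllers of finite order are
given in~\cite{Logemann}. For nonautonomous finite-dimensional systems we
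mention~\cite{MazencMalisoff}, where longer delays are handled by adding predictors. We
do not know of an earlier controller of finite order for the general class
in~\cite{KR}.

\subsection{Storing one number at a time}
The controller~\eqref{ctrl} repeats a simple operation. It stores a weighted integral
of the output, it sends a multiple of a prescribed input profile, and it waits until
this input has arrived. These ingredients are not new. They are the generalized hold of
Kabamba~\cite{Kabamba}, the generalized sampler, which is combined with such a hold for
autonomous infinite-dimensional systems in~\cite{LRT}, and the act-and-wait principle
of~\cite{Insperger}. For autonomous finite-dimensional plants with one output, such
sampled schemes already work with one stored number; see
also~\cite{ArtsteinWeiss}, where the state is driven to zero by a finite sequence of
scalar actions. What has to be shown here is that one number is enough for general
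nonautonomous parabolic dynamics.

\subsection{Nonautonomous dynamics and ergodic theory}
One operation changes the evolution operator by an operator of rank one. Hence the
unstable directions have to be removed one after another. Meanwhile the remaining ones
grow, and each input excites stable directions, which pollute the next measurement.
Furthermore, for a general~$\Arc(t)$ no uniform splitting into stable and unstable
directions is available.

We embed the equation in a compact family that is invariant under time shifts. For each
ergodic measure on this family, the multiplicative ergodic theorem provides the missing
splitting almost everywhere. We use it at two different decay rates, one to single out
the directions to be removed and one to control the pollution. A compactness argument
then leads back to the given equation, with uniform constants. The use of shift-invariant
families and their ergodic measures in control theory can be found
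in~\cite{JohnsonNerurkar}. The last step adapts the idea behind the semi-uniform ergodic
theorems of~\cite{Schreiber,SturmanStark}.

\subsection{Contents}
Section~\ref{S:assum} contains the assumptions and the auxiliary results.
Section~\ref{S:static} shows that memoryless feedback can fail. The main theorem is
proved in Section~\ref{S:stab}. Section~\ref{S:opt} addresses the optimality of the rate
and the use of a state estimate. Section~\ref{S:expl} gives explicit gains for large
nominal rates and applies them to concrete equations. Section~\ref{S:concl} collects
final comments, and the Appendix contains the proof of a compactness lemma.

\section{Assumptions and auxiliary results}\label{S:assum}
All Hilbert spaces are real and separable, and~$V\subseteq H=H'\subseteq V'$. We
write~$|\cdot|_X$ for the norm of a space~$X$, omitting~$X$ when it is clear,
and~$\|\cdot\|$ for operator norms. The identity is~$\Id$. The symbol~$L^2_{\rm loc}$
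refers to square integrability on bounded intervals. The constant~$C$ may change from
line to line.

\subsection{Assumptions}
The first three assumptions describe the class of equations.

\begin{assumption}\label{A:A}
The space~$V$ is densely and compactly embedded in~$H$, and~$A\in\clL(V,V')$ is given by
$\langle Ay,z\rangle_{V',V}=(y,z)_V$.
\end{assumption}

\begin{assumption}\label{A:Arc}
We have~$\Arc(t)\in\clL(V,V')$ for~$t\ge0$. There is~$\Crc\ge0$ such that, for
all~$y,z\in V$, the function $t\mapsto\langle\Arc(t)y,z\rangle_{V',V}$ is measurable and
\[
|\langle\Arc(t)y,z\rangle_{V',V}|\le\Crc\bigl(|y|_V|z|_H+|y|_H|z|_V\bigr).
\]
\end{assumption}

\begin{assumption}\label{A:BW}
We have~$B\in\clL(\R^m,V')$, and~$W\in\clL(V,Y)$ is compact.
\end{assumption}

These conditions hold in the setting of~\cite{KR}, where~$\Arc$ is continuous and bounded
with values in~$\clL(V,H)+\clL(H,V')$, and~$Y$ is finite-dimensional. The next two
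assumptions concern the undelayed equation
\begin{equation}\label{sys-f}
\dot y+Ay+\Arc y=f,\qquad y(s)=z,\qquad t\ge s\ge0,
\end{equation}
and involve a rate~$\mu_0>0$ and a constant~$D\ge1$.

\begin{assumption}[Stabilizability]\label{A:stab}
For all~$s\ge0$ and~$z\in H$ there is an input $u\in L^2_{\rm loc}((s,\infty);\R^m)$ such
that the solution of~\eqref{sys-f} with~$f=Bu$ satisfies
\[
|y(t)|_H+|u|_{L^2((t,t+1);\R^m)}\le D\e^{-\mu_0(t-s)}|z|_H,\qquad t\ge s.
\]
\end{assumption}

\begin{assumption}[Detectability]\label{A:det}
For all~$s\ge0$ and~$z\in H$, the solution of~\eqref{sys-f} with~$f=0$ satisfies
\[
|y(t)|_H\le D\e^{-\mu_0(t-s)}|z|_H+D|Wy|_{L^2((s,t);Y)},\qquad t\ge s.
\]
\end{assumption}

\subsection{Auxiliary results}
Let Assumptions~\ref{A:A}--\ref{A:BW} hold. By the variational theory
\cite[Ch.~3]{LionsMagenes}, for~$z\in H$ and $f\in L^2_{\rm loc}((s,\infty);V')$
problem~\eqref{sys-f} has a unique solution. On~$I=(s,s+T)$ it satisfies
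\begin{equation}\label{energy}
|y|_{C(\overline I;H)}+|y|_{L^2(I;V)}+|\dot y|_{L^2(I;V')}
\le C_T\bigl(|z|_H+|f|_{L^2(I;V')}\bigr),
\end{equation}
with~$C_T$ independent of~$s$. Let~$Z(t,s)$ be the evolution operator for~$f=0$.
Testing the equation with~$y$, and using $2\Crc|y|_V|y|_H\le|y|_V^2+\Crc^2|y|_H^2$, we get
\begin{equation}\label{growth}
\|Z(t,s)\|\le\e^{\lambda(t-s)},\qquad\lambda\coloneqq\Crc^2.
\end{equation}

For~$K\in\clL(H,\R^m)$ and~$L\in\clL(Y,H)$, let~$Z_K$ and~$Z_L$ be the evolution operators
generated by $-A-\Arc+BK$ and~$-A-\Arc+LW$. We understand the stability hypotheses
of~\cite{KR} as they are used there in Duhamel's formula, namely, for~$t\ge s\ge0$,
\begin{equation}\label{KL}
\|Z_K(t,s)\|\le D_1\e^{-\mu_1(t-s)},\qquad\|Z_L(t,s)\|\le D_2\e^{-\mu_2(t-s)}.
\end{equation}

\begin{lemma}\label{L:KL}
If~\eqref{KL} holds with~$\mu_1,\mu_2>0$, then Assumptions~\ref{A:stab} and~\ref{A:det}
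hold with $\mu_0=\min\{\mu_1,\mu_2\}$.
\end{lemma}
\begin{proof}
For Assumption~\ref{A:stab} take~$u(t)=KZ_K(t,s)z$. For~$y=Z(\cdot,s)z$, Duhamel's
formula gives
\begin{equation}\label{duh}
y(t)=Z_L(t,s)z-\int_s^tZ_L(t,r)LWy(r)\,\rmd r.
\end{equation}
The norm of the integral is at most $D_2\|L\|(2\mu_2)^{-1/2}|Wy|_{L^2((s,t);Y)}$.
\end{proof}

Given~$h>0$, put~$\bU\coloneqq L^2((0,h);\R^m)$ and~$\bY\coloneqq L^2((0,h);Y)$. As is
usual in sampled-data control, we describe a time step of length~$h$ by the operators
\[
\bA_sz\coloneqq Z(s+h,s)z,\qquad\bB_s\psi\coloneqq y_\psi(s+h),\qquad
\bW_sz\coloneqq WZ(s+\cdot,s)z,
\]
where~$y_\psi$ solves~\eqref{sys-f} with~$z=0$ and~$f=B\psi(\cdot-s)$. The next lemma is
proved in the Appendix.

\begin{lemma}\label{L:comp}
The operators~$\bA_s$, $\bB_s$, $\bW_s$ are compact. The set
$\{(\bA_s,\bB_s,\bW_s)\mid s\ge0\}$ has compact closure in
$\clL(H)\times\clL(\bU,H)\times\clL(H,\bY)$, for the operator norms.
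\end{lemma}

Finally, we recall the multiplicative ergodic theorem in the form we need.

\begin{theorem}\label{T:MET}
Let~$\sigma$ be a homeomorphism of a compact metric space~$X$, with an ergodic invariant
Borel probability measure~$\nu$. Let~$\bA\colon X\to\clL(H)$ be norm continuous with
compact values, and put $\bA^n_\omega\coloneqq\bA(\sigma^{n-1}\omega)\cdots\bA(\omega)$.
For each~$c\in\R$ there is, on an invariant set of full measure, a strongly measurable
family of bounded projections~$P_c(\omega)$, whose ranges~$F_c(\omega)$ have constant
finite dimension, such that
\begin{enumerate}
\item[(i)] $P_c(\sigma\omega)\bA(\omega)=\bA(\omega)P_c(\omega)$, and~$\bA(\omega)$
maps~$F_c(\omega)$ bijectively onto~$F_c(\sigma\omega)$;
\item[(ii)] $P_c(\omega)z=0$ if and only if
$\limsup_{n}\frac1n\log|\bA^n_\omega z|_H<-c$;
\item[(iii)] $\limsup_n\frac1n\log\|(\bA^n_\omega|_{F_c(\omega)})^{-1}\|\le c$,
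if~$F_c(\omega)\ne\{0\}$.
\end{enumerate}
\end{theorem}

Items (i) and (ii) are contained in \cite[Thms.~2.8 and~2.10, Lem.~2.12]{GQ}, the index
of compactness being~$-\infty$. The space~$F_c$ is the sum of the Oseledets spaces with
exponent at least~$-c$, and~$\ker P_c$ is the next space of the Oseledets filtration. If
the top exponent is smaller than~$-c$, possibly~$-\infty$, then~$P_c=0$. Item~(iii) is the
finite-dimensional theorem \cite[Thm.~1.6]{Ruelle}, applied to the restriction to~$F_c$
in measurable orthonormal frames. That theorem identifies the growth rates of the
singular values with those of the vectors.

\section{Failure of memoryless feedback inputs}\label{S:static}
We first show that some memory is needed, even under the hypotheses of~\cite{KR} and
even if nonlinear laws are allowed.

\begin{theorem}\label{T:static}
For every~$\tau\ge0$ there is a system with~$V=H=\R^3$, $m=1$, $Y=\R$, and continuous
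periodic~$\Arc$, satisfying Assumptions~\ref{A:A}--\ref{A:BW} and~\eqref{KL} with
$\mu_1=\mu_2=\frac16$, that no feedback of the form~$u(t)=\mathcal F(t,Wy(t))$ stabilizes
with delay~$\tau$. More precisely, let~$f=0$ and let~$u=0$ for~$t<0$. Then at most one of
the initial states~$y(0)\in\R\times\{0\}\times\{0\}$ gives a bounded solution
on~$[0,\infty)$.
\end{theorem}
\begin{proof}
Put~$\varpi\coloneqq\tau$ if~$\tau>0$, and~$\varpi\coloneqq1$ otherwise. Take a smooth
$\varpi$-periodic function~$\theta_2$ which vanishes on~$[\frac\varpi2,\varpi]$ and
equals~$\frac\pi2$ on~$[\frac\varpi{12},\frac{5\varpi}{12}]$. Put
$\theta_3\coloneqq\theta_2(\cdot-\frac\varpi2)$, so that~$\theta_2\theta_3=0$.
Let~$e_1,e_2,e_3$ be the standard basis. For~$i\in\{2,3\}$, let~$Q_i(t)$ be the rotation
in the plane of~$e_1$ and~$e_i$ which maps~$e_i$ to
\[
b_i(t)\coloneqq\sin(\theta_i(t))e_1+\cos(\theta_i(t))e_i.
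\]
At each time one of the two rotations is the identity. Hence~$Q\coloneqq Q_2Q_3$
satisfies~$Qe_i=b_i$ for~$i\in\{2,3\}$, and~$Q(0)=\Id$. With
$J\coloneqq\operatorname{diag}(\frac14,-1,-1)$ we set
\[
A=\Id,\qquad\Arc=Q^\top\dot Q-Q^\top JQ-\Id,\qquad B=e_2,\qquad W=e_3^\top.
\]
In the variable~$x=Qy$, which has the same norm as~$y$, the system reads
\[
\dot x=Jx+b_2(t)u(t-\tau),\qquad Wy=b_3(t)\cdot x.
\]
For~$K=-2e_2^\top$ and~$L=-2e_3$, the dynamics in~\eqref{KL} become
$\dot x=Jx-2(b_i\cdot x)b_i$, with~$i=2$ and~$i=3$. In both cases
$x\cdot\dot x\le\frac14|x|^2$ at all times, and~$x\cdot\dot x\le-|x|^2$
when~$\theta_i=\frac\pi2$. The latter holds on a third of each period. Since
$\frac23\cdot\frac14-\frac13=-\frac16$, we obtain~\eqref{KL}.

Now let~$x(0)=\rho e_1$. Then~$x_3=0$, so that~$Wy=\sin(\theta_3)x_1$.
If~$\theta_2(t)\ne0$, then $\theta_3(t-\tau)=\theta_3(t)=0$. Thus, with~$\mathcal F=0$ for
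negative times,
\[
\dot x_1(t)=\tfrac14x_1(t)+\sin(\theta_2(t))\mathcal F(t-\tau,0).
\]
The last term does not depend on~$\rho$. So the first components of the solutions for two
values~$\rho$ and~$\rho'$ differ by~$\e^{t/4}(\rho-\rho')$.
\end{proof}

\section{Stabilization}\label{S:stab}
Assumptions~\ref{A:A}--\ref{A:BW} hold throughout this section. We fix~$\tau\ge0$ and a
step~$h\ge\tau+1$. The closed loop~\eqref{plant}--\eqref{ctrl} may start at any
time~$s\ge0$. Its data are~$y(s)\in H$, $\xi(s)\in\R$, a bounded Borel input~$u$
on~$[s-\tau-1,s)$, and
\[
f\in L^2_{\rm loc}((s,\infty);V'),\qquad\zeta\in L^2_{\rm loc}((s,\infty);Y).
\]
With $N_s\coloneqq|y(s)|_H+|\xi(s)|+\sup_{[s-\tau-1,s)}|u|$, the estimate we seek is
\begin{equation}\label{ISS}
\begin{split}
|y(t)|_H+|\xi(t)|+|u(t)|&\le C\e^{-\mu(t-s)}N_s\\
&\quad+C\Bigl(\int_s^t\e^{-2\mu(t-r)}\bigl(|f(r)|_{V'}^2+|\zeta(r)|_Y^2\bigr)\rmd r\Bigr)^{\frac12}
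\end{split}
\end{equation}
for all~$t\ge s\ge0$, with~$C$ independent of~$s$, $t$, and the data.

\subsection{Schedules}
Let~$\Sigma$ be the compact closure in Lemma~\ref{L:comp}. Then~$X\coloneqq\Sigma^{\mathbb Z}$
is compact and metrizable, and the shift $(\sigma\omega)_i\coloneqq\omega_{i+1}$ is a
homeomorphism. We write $\omega_0=(\bA(\omega),\bB(\omega),\bW(\omega))$. These three
operators are compact and depend continuously on~$\omega$. By~\eqref{growth},
\[
\|\bA(\omega)\|\le\e^\Lambda,\qquad\Lambda\coloneqq\lambda h.
\]
The given equation is represented by the point~$\overline\omega\in X$ whose~$i$-th entry
is~$(\bA_s,\bB_s,\bW_s)$ with $s=\max\{i,0\}h$. Besides~$\bA^n_\omega$ we define
\[
\bB^n_\omega\psi\coloneqq\sum_{i=0}^{n-1}\bA^{n-1-i}_{\sigma^{i+1}\omega}\bB(\sigma^i\omega)\psi_i,
\qquad
\bW^n_\omega z\coloneqq\bigl(\bW(\sigma^i\omega)\bA^i_\omega z\bigr)_{0\le i<n},
\]
and we identify~$\bU^n$ with~$L^2((0,nh);\R^m)$ and~$\bY^n$ with~$L^2((0,nh);Y)$.
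For~$\omega=\sigma^j\overline\omega$ with~$j\ge0$, these are the input-to-state and
state-to-output maps of the undelayed equation on~$(jh,(j+n)h)$.

\begin{definition}
A \emph{pause} has length~$1$ and acts by~$\Phi(\omega)\coloneqq\bA(\omega)$. A
\emph{transfer} of size~$\kappa\ge1$ is a pair of \emph{profiles}
$(\varphi,\psi)\in\bY^\kappa\times\bU^\kappa$. It has length~$2\kappa+1$ and acts by
\begin{equation}\label{transfer}
\Phi(\omega)z\coloneqq\bA^{2\kappa+1}_\omega z
+(\varphi,\bW^\kappa_\omega z)_{\bY^\kappa}\,\bB^\kappa_{\sigma^{\kappa+1}\omega}\psi.
\end{equation}
A \emph{schedule}~$p$ is a finite sequence of pauses and transfers that begins with a
pause. Its length~$|p|$ is the sum of their lengths. Its action~$\Phi_p(\omega)$ is given
by composition: if~$p'$ follows~$p$, then
$\Phi_{pp'}(\omega)=\Phi_{p'}(\sigma^{|p|}\omega)\Phi_p(\omega)$. A schedule is
\emph{smooth} if all its profiles are of class~$C_c^\infty$ on their open intervals of
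definition.
\end{definition}

Thus a transfer measures during~$\kappa$ steps, lets one step pass for the delay, and
acts during~$\kappa$ steps. The operator~$\Phi_p(\omega)$ is norm continuous in~$\omega$
and in the profiles.

\subsection{Realization by a scalar equation}
Suppose that a schedule~$p_j$ is given for each integer~$j\ge0$. Put~$n_0\coloneqq0$ and
$n_{i+1}\coloneqq n_i+|p_{n_i}|$. We run~$p_{n_i}$ on the \emph{block}~$[n_ih,n_{i+1}h)$,
as follows. During pauses we set~$\ell=0$ and~$k=0$. On the
interval~$[r,r+(2\kappa+1)h)$ of a transfer~$(\varphi,\psi)$ of size~$\kappa$ we set
\begin{equation}\label{gains}
\ell(t)\coloneqq\e^{-a(t-r)}\varphi(t-r),\qquad
k(t)\coloneqq\e^{a(t-r)}\psi\bigl(t+\tau-r-(\kappa+1)h\bigr),
\end{equation}
where the profiles are extended by zero outside~$(0,\kappa h)$.

\begin{lemma}\label{L:real}
Let~$0<\mu<\mu'$. Suppose that the schedules~$p_j$ have bounded lengths, that their
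profiles are continuous and uniformly bounded, and that
\begin{equation}\label{contr}
\|\Phi_{p_j}(\sigma^j\overline\omega)\|\le\e^{-\mu'h|p_j|},\qquad j\ge0.
\end{equation}
Then, for all large enough~$a$, the gains~\eqref{gains} are bounded, and the closed loop
with~$\vartheta\equiv\tau$ has a unique solution, which satisfies~\eqref{ISS}.

If the~$p_j$ belong to a finite set of smooth schedules, then there is~$\delta\in(0,1]$,
independent of~$a$, such that the same holds uniformly for all
measurable~$\vartheta\ge0$ with~$|\vartheta-\tau|\le\delta$.
\end{lemma}
\begin{proof}
In the first case put~$\delta=0$. In the second, take~$\delta\le1$ smaller than the
distance from the support of each~$\psi$ to the endpoints of its interval. The gains are
bounded because the lengths and the profiles are.

\emph{Step 1: solvability.} The input sent before time~$s$ gives a forcing that vanishes
for~$t\ge s+\tau+1$ and is bounded in~$V'$ by~$\|B\|N_s$. If we include it in~$f$, it
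contributes at most~$C\e^{-\mu(t-s)}N_s$ to the last term of~\eqref{ISS}. So we may
assume that~$u=0$ before time~$s$.

Consider a transfer starting at~$r$. Its gain~$\ell$ vanishes outside~$(r,r+\kappa h)$.
Since~$h>\tau$, its gain~$k$ vanishes outside~$(r+\kappa h,r+(2\kappa+1)h)$. By the choice
of~$\delta$, the input that it sends reaches the plant only at times
\[
t\in\bigl(r+(\kappa+1)h,\;r+(2\kappa+1)h\bigr).
\]
In particular, no input is pending at the end of a pause or transfer. On the interval of
the transfer, or on its part after~$s$, the solution is obtained successively: first~$y$
up to time~$r+(\kappa+1)h$, then~$\xi$ and~$u$ on the whole interval, and then the rest
of~$y$. This gives existence and uniqueness. Write~$x\coloneqq(y,\xi)\in H\times\R$.
If~$s\le t$ lie in the closure of the same block, then~\eqref{energy} gives
\begin{equation}\label{local}
|x(t)|\le C\bigl(|x(s)|+|(f,\zeta)|_{L^2((s,t);V'\times Y)}\bigr).
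\end{equation}
Here~$C$ depends on~$a$, but not on the block or on~$\vartheta$. The same estimate holds
from the left endpoint of every later block.

\emph{Step 2: contraction over a block.} Let~$f=0$ and~$\zeta=0$. A pause starting at
time~$jh$ maps~$(z,\xi)$ to $(\bA(\omega)z,\e^{-ah}\xi)$,
where~$\omega=\sigma^j\overline\omega$. For a transfer starting at~$r=jh$ from~$(z,\xi)$, put
\[
\overline\xi\coloneqq\xi+(\varphi,\bW^\kappa_\omega z)_{\bY^\kappa}.
\]
By~\eqref{ctrl} and~\eqref{gains}, we have $\xi(t)=\e^{-a(t-r)}\overline\xi$ from
time~$r+\kappa h$ until the end of the transfer. The exponentials cancel in~$u=\xi k$, so
that the transfer maps~$(z,\xi)$ to
\[
\bigl(\bA^{2\kappa+1}_\omega z+\overline\xi\,\bB^\kappa_{\sigma^{\kappa+1}\omega}\psi_\vartheta,\;
\e^{-a(2\kappa+1)h}\,\overline\xi\bigr),\qquad
\psi_\vartheta(t)\coloneqq\psi\bigl(t+\tau-\vartheta(t+r+(\kappa+1)h)\bigr).
\]
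Moreover~$|\psi_\vartheta-\psi|_{\bU^\kappa}\le C\delta$. Replace~$\e^{-ah}$ by~$0$
and~$\psi_\vartheta$ by~$\psi$ in these formulas. Since a schedule begins with a pause,
the map over the block starting at~$jh$ then becomes
$(z,\xi)\mapsto(\Phi_{p_j}(\sigma^j\overline\omega)z,0)$. The number of factors and their
norms are bounded independently of~$a$. Hence the true map has norm at most
\[
\e^{-\mu'h|p_j|}+C(\e^{-ah}+\delta),
\]
with~$C$ independent of~$a$, $\delta$, $j$, and~$\vartheta$. Fix~$\mu''\in(\mu,\mu')$. As
the lengths are bounded, this norm is at most~$\e^{-\mu''h|p_j|}$ for all~$j$, once~$a$ is
large and~$\delta$ is small.

\emph{Step 3: summation.} Split~$[s,t]$ at the endpoints of the blocks into
intervals~$I_i$, with right endpoints~$t_i$. Linearity, Step~2, and~\eqref{local} give
\[
|x(t)|\le C\e^{-\mu''(t-s)}|x(s)|
+C\sum_i\e^{-\mu''(t-t_i)}|(f,\zeta)|_{L^2(I_i;V'\times Y)}.
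\]
The lengths of the blocks are bounded above and are at least~$1$. Therefore
$\sum_i\e^{-2(\mu''-\mu)(t-t_i)}\le C$, and $\e^{-\mu(t-t_i)}\le C\e^{-\mu(t-r)}$
for~$r\in I_i$. The Cauchy--Schwarz inequality and the boundedness of~$k$ now
yield~\eqref{ISS}.
\end{proof}

\subsection{Contracting schedules for typical dynamics}
It remains to find schedules satisfying~\eqref{contr}. In the rest of this section
Assumptions~\ref{A:stab} and~\ref{A:det} hold as well. Put~$\beta_0\coloneqq\mu_0h$ and
$D'\coloneqq(h+2)D$. Let~$X_0$ be the set of~$\omega\in X$ with the following property: for
each~$z\in H$ there is a sequence~$(\psi_i)_{i\ge0}$ in~$\bU$ such that, for all~$n\ge0$,
\begin{align}
|\bA^n_\omega z+\bB^n_\omega(\psi_0,\dots,\psi_{n-1})|_H+|\psi_n|_{\bU}
&\le D'\e^{-\beta_0n}|z|_H,\label{dstab}\\
|\bA^n_\omega z|_H&\le D'\e^{-\beta_0n}|z|_H+D'|\bW^n_\omega z|_{\bY^n}.\label{ddet}
\end{align}
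By the assumptions, $\sigma^j\overline\omega\in X_0$ for all~$j\ge0$. The set~$X_0$ is
closed. Indeed, \eqref{ddet} passes to the limit directly. For~\eqref{dstab}, we fix~$z$,
take a diagonal subsequence along which every~$\psi_i$ converges weakly, and use the weak
lower semicontinuity of the norms.

The following lemma is the core of the proof.

\begin{lemma}\label{L:erg}
Let~$0<\beta<\beta_0$, and let~$\nu$ be an ergodic invariant probability measure on~$X$
with~$\nu(X_0)=1$. Then, for $\nu$-almost every~$\omega$, there is a schedule~$p$ with
$\|\Phi_p(\omega)\|<\e^{-\beta|p|}$.
\end{lemma}
\begin{proof}
Fix~$c\in(\beta,\beta_0)$. With the notation of Theorem~\ref{T:MET}, let~$P\coloneqq P_c$,
$F\coloneqq F_c$, and~$d\coloneqq\dim F$. By~(ii) and the uniform boundedness principle,
$\sup_n\e^{cn}\|\bA^n_\omega(\Id-P(\omega))\|$ is finite almost everywhere. If~$d=0$, a
long sequence of pauses therefore suffices. Let~$d\ge1$. Choose first an integer~$q$ and
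then a number~$M$ such that
\begin{equation}\label{qM}
(c-\beta)q>(c+\Lambda)(d+1),\qquad M>(\Lambda+\beta)q.
\end{equation}
In particular~$q>d+1$. Put~$P'\coloneqq P_M$ and~$F'\coloneqq F_M$. It is essential
that~$d$ and~$q$ do not depend on~$M$.

\emph{Step 1: cancelling the component in~$F$.} We claim that, for almost every~$\omega$
and all large enough~$\kappa$,
\begin{equation}\label{write}
\forall z\in H\;\;\exists\psi\in\bU^\kappa:\qquad|\psi|\le\kappa|z|,\qquad
P(\sigma^\kappa\omega)(\bA^\kappa_\omega z+\bB^\kappa_\omega\psi)=0.
\end{equation}
Define $R_n\coloneqq(\bA^n_\omega|_{F(\omega)})^{-1}P(\sigma^n\omega)\bB^n_\omega$, which
maps~$\bU^n$ into~$F(\omega)$. By~(i),
\[
P(\sigma^n\omega)(\bA^n_\omega z+\bB^n_\omega\psi)=\bA^n_\omega\bigl(P(\omega)z+R_n\psi\bigr),
\qquad R_{n+1}(\psi,0)=R_n\psi.
\]
The ranges of the~$R_n$ increase, so they equal a fixed subspace~$R\subseteq F(\omega)$
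from some index~$n_*$ on. For~$z\in F(\omega)$, the input in~\eqref{dstab} gives
\[
\operatorname{dist}(z,R)\le
\|(\bA^n_\omega|_{F(\omega)})^{-1}\|\,\|P(\sigma^n\omega)\|\,D'\e^{-\beta_0n}|z|.
\]
By Poincar\'e's recurrence theorem, $\|P(\sigma^n\omega)\|$ is bounded along a subsequence,
for almost every~$\omega$. Along it the right-hand side tends to zero, by~(iii) and
because~$c<\beta_0$. Thus~$R=F(\omega)$. We obtain~$\psi$ by applying a right inverse
of~$R_{n_*}$ to~$-P(\omega)z$ and extending the result by zero.

\emph{Step 2: measuring the component in~$F$, for states in~$F'$.} We claim that, for
almost every~$\omega$ and all large enough~$\kappa$,
\begin{equation}\label{read}
|P(\omega)z|\le\kappa|\bW^\kappa_\omega z|\qquad\text{for all }z\in F'(\omega).
\end{equation}
The spaces~$F'(\omega)\cap\ker\bW^n_\omega$ are finite-dimensional and decrease with~$n$.
So they are constant from some index~$n_*$ on. By~\eqref{ddet}, every~$z$ in the limit
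space satisfies $|\bA^n_\omega z|\le D'\e^{-\beta_0n}|z|$ for all~$n$. Then~$P(\omega)z=0$,
by~(ii). Hence~$P(\omega)|_{F'(\omega)}$ factors through~$\bW^{n_*}_\omega|_{F'(\omega)}$,
and the claim follows.

\emph{Step 3: uniform constants on a set of positive measure.} By~(ii) and uniform
boundedness we also have, for almost every~$\omega$, all large enough~$\kappa$, and
all~$n\ge0$,
\begin{equation}\label{decay}
\|P(\omega)\|\le\kappa,\qquad\|\bA^n_\omega(\Id-P(\omega))\|\le\kappa\e^{-cn},\qquad
\|\bA^n_\omega(\Id-P'(\omega))\|\le\kappa\e^{-Mn}.
\end{equation}
Let~$\Gamma_\kappa$ be the set where~\eqref{write}, \eqref{read}, and~\eqref{decay} hold.
By Douglas' lemma~\cite{Douglas}, condition~\eqref{write} is equivalent to
\[
|(P(\sigma^\kappa\omega)\bA^\kappa_\omega)^*z|\le
\kappa|(P(\sigma^\kappa\omega)\bB^\kappa_\omega)^*z|\qquad\text{for all }z\in H.
\]
In~\eqref{read} we can write~$z=P'(\omega)z'$ with~$z'\in H$. Thus all the conditions can
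be tested on a countable dense subset of~$H$, and~$\Gamma_\kappa$ is measurable. We have
shown that~$\nu(\Gamma_\kappa)\to1$. Fix~$\kappa$ with~$\nu(\Gamma_\kappa)>\frac23$, and
put~$\overline\kappa\coloneqq2\kappa+1$. Then
\[
\Gamma\coloneqq\Gamma_\kappa\cap\sigma^{-\kappa-1}\Gamma_\kappa\cap
\sigma^{-\overline\kappa}\Gamma_\kappa\qquad\text{satisfies}\qquad\nu(\Gamma)>0.
\]

\emph{Step 4: removing one direction.} Let~$\omega\in\Gamma$, and let~$v\in F(\omega)$ be a
unit vector. By~\eqref{read} and the Riesz representation theorem, there
is~$\varphi\in\bY^\kappa$ with~$|\varphi|\le\kappa$ and
\[
(\varphi,\bW^\kappa_\omega z)_{\bY^\kappa}=(v,P(\omega)z)_H\qquad\text{for all }z\in F'(\omega).
\]
Apply~\eqref{write} at~$\sigma^{\kappa+1}\omega$ to the vector~$\bA^{\kappa+1}_\omega v$. We
obtain~$\psi\in\bU^\kappa$ with $|\psi|\le\kappa\e^{\Lambda(\kappa+1)}$ such that
$b\coloneqq\bB^\kappa_{\sigma^{\kappa+1}\omega}\psi$ satisfies
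$P(\sigma^{\overline\kappa}\omega)b=-\bA^{\overline\kappa}_\omega v$. Let~$\Phi$ be the
action~\eqref{transfer} of the transfer~$(\varphi,\psi)$. We compare it with
\[
\Psi z\coloneqq\bA^{\overline\kappa}_\omega z+(v,P(\omega)z)_H\,b.
\]
The norms of~$\Phi$ and~$\Psi$ are bounded independently of~$\omega\in\Gamma$ and~$v$, and
\begin{equation}\label{PhiPsi}
(\Phi-\Psi)P'(\omega)=0,\qquad
P(\sigma^{\overline\kappa}\omega)\Psi z
=\bA^{\overline\kappa}_\omega\bigl(P(\omega)z-(v,P(\omega)z)_Hv\bigr).
\end{equation}

\emph{Step 5: removing all directions.} By Birkhoff's theorem, the orbit of almost
every~$\omega$ visits~$\Gamma$ with limiting frequency~$\nu(\Gamma)>0$. Fix such
an~$\omega$ which also satisfies~\eqref{decay} with some constant in place of~$\kappa$.
The first visit $\rho(n)\coloneqq\min\{i\ge n\mid\sigma^i\omega\in\Gamma\}$ then
satisfies~$\rho(n)/n\to1$. For a large integer~$T$ put
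\[
m_0\coloneqq0,\qquad t_i\coloneqq\rho(m_{i-1}+T),\qquad
m_i\coloneqq t_i+\overline\kappa\quad(1\le i\le d),\qquad t_{d+1}\coloneqq qT.
\]
By induction, $m_i/T\to i$ as~$T\to\infty$. Hence~$m_d\le(d+1)T<qT$ for large~$T$.

Let~$H_1\coloneqq F(\sigma^{t_1}\omega)$. For~$i=1,\dots,d$ choose a unit
vector~$v_i\in H_i$ and put
\[
H_{i+1}\coloneqq\bA^{t_{i+1}-t_i}_{\sigma^{t_i}\omega}(H_i\cap v_i^\perp)
\subseteq F(\sigma^{t_{i+1}}\omega).
\]
By~(i) we have~$\dim H_i=d+1-i$. Let~$p$ be the schedule of length~$qT$ which starts at
step~$t_i$ the transfer of Step~4 for~$(\sigma^{t_i}\omega,v_i)$, for~$1\le i\le d$, and
which pauses otherwise. Denote the operators of Step~4 by~$\Phi_i$ and~$\Psi_i$, and put
$G_i\coloneqq\bA^{t_{i+1}-m_i}_{\sigma^{m_i}\omega}$. Then
\[
\Phi_p(\omega)=G_d\Phi_dG_{d-1}\cdots\Phi_1G_0.
\]
We compare this with~$G_d\Theta$, where $\Theta\coloneqq\Psi_dG_{d-1}\cdots\Psi_1G_0$.
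Below, $C$ is independent of~$T$.

The second identity in~\eqref{PhiPsi} shows, by induction on~$i$, that the range of
$P(\sigma^{t_i}\omega)G_{i-1}\Psi_{i-1}\cdots\Psi_1G_0$ lies in~$H_i$. Since
$H_d\cap v_d^\perp=\{0\}$, it follows that~$P(\sigma^{m_d}\omega)\Theta=0$.
As~$\sigma^{m_d}\omega\in\Gamma_\kappa$, we get from~\eqref{decay} that
\begin{equation}\label{ideal}
\|G_d\Theta\|\le\kappa\e^{-c(qT-m_d)}\,C\e^{\Lambda m_d}\le C\e^{((c+\Lambda)(d+1)-cq)T}.
\end{equation}
Next, the first identity in~\eqref{PhiPsi} and item~(i) give, for~$1\le i\le d$,
\[
(\Phi_i-\Psi_i)G_{i-1}=(\Phi_i-\Psi_i)G_{i-1}\bigl(\Id-P'(\sigma^{m_{i-1}}\omega)\bigr).
\]
This operator has norm at most~$C\e^{-MT}$, by~\eqref{decay} and
because~$t_i-m_{i-1}\ge T$. Replacing the~$\Phi_i$ by the~$\Psi_i$ one at a time, we find
\begin{equation}\label{error}
\|\Phi_p(\omega)-G_d\Theta\|\le C\e^{(\Lambda q-M)T}.
\end{equation}
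By~\eqref{qM}, the bounds in~\eqref{ideal} and~\eqref{error} are
both~$o(\e^{-\beta qT})$. Since~$|p|=qT$, the lemma follows by taking~$T$ large.
\end{proof}

\subsection{A stabilizing controller of order one}
The point~$\overline\omega$ need not be typical for any ergodic measure, and
Lemma~\ref{L:erg} gives no uniform bounds. The next lemma resolves both issues.

\begin{lemma}\label{L:unif}
Let~$0<\beta<\beta_0$. There is a finite set~$\mathcal P$ of smooth schedules such that,
for every~$j\ge0$, some~$p_j\in\mathcal P$ satisfies
$\|\Phi_{p_j}(\sigma^j\overline\omega)\|\le\e^{-\beta|p_j|}$.
\end{lemma}
\begin{proof}
Fix~$\beta'\in(\beta,\beta_0)$ and put $\varepsilon\coloneqq(\beta'-\beta)/(\beta'+\Lambda)$.
For each~$\kappa$ choose a countable dense subset of~$\bY^\kappa\times\bU^\kappa$
consisting of $C_c^\infty$~profiles. Enumerate the schedules built from these profiles
as~$\pi_1,\pi_2,\dots$. The sets
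\[
\mathcal O_n\coloneqq\bigl\{\omega\in X\bigm|\|\Phi_{\pi_l}(\omega)\|<\e^{-\beta'|\pi_l|}
\text{ for some }l\le n\bigr\}
\]
are open and increasing. Let~$\mathcal O$ be their union. By Lemma~\ref{L:erg} and the
continuity with respect to the profiles, $\nu(\mathcal O)=1$ for every ergodic~$\nu$
with~$\nu(X_0)=1$. By ergodic decomposition, the same holds for every invariant
probability measure with~$\nu(X_0)=1$.

We claim that there is~$n\ge1$ such that
\begin{equation}\label{density}
\#\{i\mid j\le i<j+T,\ \sigma^i\overline\omega\notin\mathcal O_n\}\le\varepsilon T
\qquad\text{for all integers }j\ge0,\ T\ge n.
\end{equation}
Otherwise, for each~$n$ there are~$j_n\ge0$ and~$T_n\ge n$ for which the inequality fails.
Let~$\nu_n$ be the average of the Dirac measures at~$\sigma^i\overline\omega$, for
$j_n\le i<j_n+T_n$. A subsequence converges weakly to a probability measure~$\nu$. It is
invariant because~$T_n\to\infty$, and~$\nu(X_0)=1$ because~$X_0$ is closed. For~$n\ge l$
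we have $\nu_n(X\setminus\mathcal O_l)>\varepsilon$. Since~$X\setminus\mathcal O_l$ is
closed, $\nu(X\setminus\mathcal O_l)\ge\varepsilon$ for all~$l$. This
contradicts~$\nu(\mathcal O)=1$.

Given~$j$, we build~$p_j$ starting from the index~$i=j$.
If~$\sigma^i\overline\omega\in\mathcal O_n$, we append a corresponding~$\pi_l$
with~$l\le n$. If not, we append a single pause. We advance~$i$ by the appended length
and repeat, until the total length~$T$ is at least~$n$. Only finitely many schedules
arise in this way. By~\eqref{density}, the number~$N$ of single pauses is at
most~$\varepsilon T$. Hence
\[
\|\Phi_{p_j}(\sigma^j\overline\omega)\|\le\e^{-\beta'(T-N)+\Lambda N}\le\e^{-\beta T}.\qedhere
\]
\end{proof}

\begin{theorem}\label{T:main}
Let Assumptions~\ref{A:A}--\ref{A:det} hold, and let~$\tau\ge0$ and~$0<\mu<\mu_0$. Then
there are~$a>0$, $\delta\in(0,1]$, $C\ge1$, and bounded $C^\infty$~functions
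$\ell\colon[0,\infty)\to Y$ and $k\colon[0,\infty)\to\R^m$ with the following property.
For every measurable delay~$\vartheta\ge0$ with~$|\vartheta-\tau|\le\delta$, every
initial time~$s\ge0$, and all data, the closed loop~\eqref{plant}--\eqref{ctrl} has a
unique solution, and this solution satisfies~\eqref{ISS}. Furthermore, $u$ is continuous
on~$[s,\infty)$.
\end{theorem}
\begin{proof}
Take~$\mu'\in(\mu,\mu_0)$. Lemma~\ref{L:unif} with~$\beta=\mu'h$ gives~\eqref{contr}, with
finitely many smooth schedules. So the second part of Lemma~\ref{L:real} applies. The
gains~\eqref{gains} are smooth because the profiles are smooth and compactly supported.
Finally, $u=\xi k$ is continuous because~$\xi$ is.
\end{proof}

\begin{remark}
If~$\Arc$ is periodic or constant, we can take~$h$ to be a multiple of a period. Then the
same schedule can be used for all~$j$, and the gains are periodic.
\end{remark}

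\section{Optimal rates and state estimates}\label{S:opt}
We first compare~\eqref{ctrl} with arbitrary controllers. By a \emph{controller} we mean
any family of maps
\[
\mathcal K_s\colon L^2_{\rm loc}((s,\infty);Y)\to L^2_{\rm loc}((s,\infty);\R^m),\qquad s\ge0,
\]
from the measured signal to the input received by the plant. The maps may be nonlinear,
and may or may not contain a delay. We say that the controller \emph{attains the
rate}~$\mu>0$ if there is~$C$ such that, for all~$s\ge0$, $z\in H$, and
$\zeta\in L^2_{\rm loc}((s,\infty);Y)$, the system
\[
\dot y+Ay+\Arc y=Bv,\qquad v=\mathcal K_s(Wy+\zeta),\qquad y(s)=z,
\]
has a solution on~$[s,\infty)$, and every such solution satisfies, for~$t\ge s$,
\begin{equation}\label{attain}
|y(t)|_H+|v|_{L^2((\max\{s,t-1\},t);\R^m)}\le C\e^{-\mu(t-s)}|z|_H+C|\zeta|_{L^2((s,t);Y)}.
\end{equation}

\begin{theorem}\label{T:opt}
Let Assumptions~\ref{A:A}--\ref{A:BW} hold. If some controller attains the
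rate~$\mu_0>0$, then Assumptions~\ref{A:stab} and~\ref{A:det} hold with this~$\mu_0$.
Consequently, for every~$\tau\ge0$, each rate~$\mu\in(0,\mu_0)$ is attained by a
controller~\eqref{ctrl} whose input is delayed by~$\tau$.
\end{theorem}
\begin{proof}
Assumption~\ref{A:stab} follows from~\eqref{attain} with~$\zeta=0$, used at the times~$t$
and~$t+1$. Taking also~$z=0$, we see that~$\mathcal K_s(0)=0$. Now let~$y=Z(\cdot,s)z$
and~$\zeta=-Wy$. Then~$(y,v)$ with~$v=0$ solves the closed loop, and~\eqref{attain} gives
Assumption~\ref{A:det}. For the last assertion we apply Theorem~\ref{T:main},
with~$\xi(s)=0$ and~$u=0$ before time~$s$. Estimate~\eqref{ISS}, at the times~$t$ and
in~$(t-\tau-1,t-\tau)$, implies~\eqref{attain} for~$v=u(\cdot-\tau)$.
\end{proof}

Next we turn to the hypotheses of \cite[Thm.~4.2]{KR}, where the estimation error is only
known to be bounded. The predictor can still be replaced by a scalar equation.

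\begin{corollary}\label{C:obs}
Let Assumptions~\ref{A:A}--\ref{A:BW} and~\eqref{KL} hold, with~$\mu_1>0$ and~$\mu_2=0$.
Let~$\tau\ge0$ and~$0<\mu<\mu_1$. There are~$a>0$ and bounded smooth
gains~$\ell(t)\in H$ and~$k(t)\in\R^m$ such that the solutions of
\begin{align*}
\dot y+Ay+\Arc y&=Bu(\cdot-\tau),\\
\dot{\widehat y}+A\widehat y+\Arc\widehat y&=Bu(\cdot-\tau)+LW(\widehat y-y),\\
\dot\xi&=-a\xi+(\ell,\widehat y)_H,\qquad u=\xi k,
\end{align*}
with~$u=0$ for~$t<0$, satisfy
\[
|y(t)|_H+|u(t)|\le C\e^{-\mu(t-s)}N_s+C|\widehat y-y|_{L^\infty((s,t);H)},\qquad t\ge s\ge0.
\]
In particular, $y$ is bounded, and~$u$ is bounded and continuous on~$[0,\infty)$.
\end{corollary}
\begin{proof}
Consider the auxiliary output operator given by the compact embedding~$V\to H$, together
with the injection operator~$-(\lambda+\mu_1)\Id$. By~\eqref{growth}, this pair satisfies
the second estimate in~\eqref{KL} with rate~$\mu_1$. By Lemma~\ref{L:KL},
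Theorem~\ref{T:main} applies with~$Y=H$ and~$\mu_0=\mu_1$. The error $\eta=\widehat y-y$ is
given by~$\eta(t)=Z_L(t,0)\eta(0)$. It is bounded and does not depend on~$u$. It remains
to use~\eqref{ISS} with~$f=0$ and~$\zeta=\eta$.
\end{proof}

\section{Explicit gains and satisfiability of the assumptions}\label{S:expl}
If the rates in~\eqref{KL} are large, the schedules can be written down without ergodic
theory. Let Assumptions~\ref{A:A}--\ref{A:BW} hold, fix~$\mu>0$, and denote singular
values by $\mathsf s_1\ge\mathsf s_2\ge\dots$. By Lemma~\ref{L:comp} with~$h=1$, the numbers
$\varsigma_i\coloneqq\sup_{s\ge0}\mathsf s_i(Z(s+1,s))$ tend to zero. Fix~$d\ge1$ with
\[
\varsigma_1\cdots\varsigma_{d+1}\le\e^{-(d+1)(\lambda+2\mu)}.
\]
This~$d$ does not depend on~$B$, $W$, or~$\tau$. The product
$\mathsf s_1\cdots\mathsf s_{d+1}$ is the norm of an exterior power, so it is
submultiplicative. Together with~\eqref{growth}, this gives
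\begin{equation}\label{sing}
\mathsf s_{d+1}(Z(t,s))\le C\e^{-(\lambda+2\mu)(t-s)},\qquad t\ge s\ge0.
\end{equation}

Let~$h\ge\tau+1$, $\kappa\ge1$, and~$T\coloneqq\kappa h$. The schedule~$p_j$ consists
of~$(2d+1)\kappa$ pauses followed by~$d$ transfers of size~$\kappa$. With~$s=jh$, the
relevant times are
\[
r_i\coloneqq s+(2d+1)T+(i-1)(2T+h),\qquad r_i'\coloneqq r_i+T,\qquad r_i''\coloneqq r_i'+h.
\]
Let~$S$ be the singular value expansion of~$Z(r_1,s)$ truncated after~$d$ terms, and
let~$H_1$ be the range of~$Z(r_1',r_1)S$. For~$i=1,\dots,d$ choose a unit
vector~$v_i\in H_i$, or~$v_i=0$ if~$H_i=\{0\}$, and put
$H_{i+1}\coloneqq Z(r_{i+1}',r_i')(H_i\cap v_i^\perp)$. The profiles of the~$i$-th transfer
are, for~$0<t<T$,
\begin{equation}\label{explicit}
\varphi_i(t)\coloneqq-L^*Z_L(r_i',r_i+t)^*v_i,\qquad
\psi_i(t)\coloneqq KZ_K(r_i''+t,r_i'')Z(r_i'',r_i')v_i.
\end{equation}

\begin{theorem}\label{T:expl}
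Let Assumptions~\ref{A:A}--\ref{A:BW} and~\eqref{KL} hold, with
\[
\mu_0\coloneqq\min\{\mu_1,\mu_2\}>(4d+1)(\lambda+\mu),
\]
and let~$\tau\ge0$. If~$\kappa$ and then~$a$ are chosen large enough, the
controller~\eqref{ctrl} defined by~\eqref{gains} and~\eqref{explicit} gives~\eqref{ISS}
for~$\vartheta\equiv\tau$.
\end{theorem}
\begin{proof}
In this proof~$C$ is independent of~$j$ and~$\kappa$. Let~$\Phi_i$ be the action of
the~$i$-th transfer. By~\eqref{duh}, if~$y(r_i)=z$, the number measured in this transfer
is $(v_i,Z(r_i',r_i)z-Z_L(r_i',r_i)z)_H$. Let~$b_i$ be the state at
time~$r_{i+1}=r_i''+T$ produced by the input~$\psi_i$ from the zero state at time~$r_i''$.
By the definition of~$Z_K$,
\[
g_i\coloneqq b_i+Z(r_{i+1},r_i')v_i=Z_K(r_{i+1},r_i'')Z(r_i'',r_i')v_i.
\]
Hence~$|g_i|\le C\e^{-\mu_0T}$ and~$|b_i|\le C\e^{\lambda T}$. Let~$\Pi_i$ be the orthogonal
projection onto~$v_i^\perp$, and put $\Psi_i\coloneqq Z(r_{i+1},r_i')\Pi_iZ(r_i',r_i)$. Then
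\[
(\Phi_i-\Psi_i)z=(v_i,Z(r_i',r_i)z)_H\,g_i-(v_i,Z_L(r_i',r_i)z)_H\,b_i.
\]
It follows that $\|\Phi_i-\Psi_i\|\le C\e^{(\lambda-\mu_0)T}$ and
$\|\Phi_i\|+\|\Psi_i\|\le C\e^{2\lambda T}$.

We have~$\dim H_1\le d$, and~$\Pi_i$ lowers the dimension of~$H_i$ unless~$H_i=\{0\}$.
Therefore $\Psi_d\cdots\Psi_1S=0$. Since
$\|Z(r_1,s)-S\|=\mathsf s_{d+1}(Z(r_1,s))$, estimate~\eqref{sing} gives
\begin{align*}
\|\Phi_{p_j}(\sigma^j\overline\omega)\|
&\le\|\Psi_d\cdots\Psi_1\|\,\|Z(r_1,s)-S\|
+\|\Phi_d\cdots\Phi_1-\Psi_d\cdots\Psi_1\|\,\|Z(r_1,s)\|\\
&\le C\e^{(2d\lambda-(2d+1)(\lambda+2\mu))T}+C\e^{((4d+1)\lambda-\mu_0)T}.
\end{align*}
The first exponent is at most~$-(4d+2)\mu T$. Choose~$\mu'>\mu$ with
\[
(4d+1)\mu'<\min\{(4d+2)\mu,\;\mu_0-(4d+1)\lambda\}.
\]
As~$h|p_j|=(4d+1)T+dh$, condition~\eqref{contr} holds for large~$\kappa$. For this
fixed~$\kappa$, the profiles~\eqref{explicit} are continuous and bounded uniformly in~$j$.
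The first part of Lemma~\ref{L:real} concludes the proof.
\end{proof}

As an application, consider the reaction--diffusion--convection equations of
\cite[Sect.~6]{KR}, on a rectangle, with indicator functions as actuators and local
averages as sensors. By \cite[Lems.~6.1 and~6.2]{KR}, the estimates~\eqref{KL} hold with
any prescribed positive rates, if there are enough suitably placed actuators and sensors.
By Lemma~\ref{L:KL}, Theorem~\ref{T:main} applies to each such configuration, for every
delay. Theorem~\ref{T:expl} applies as soon as the two rates
exceed~$(4d+1)(\lambda+\mu)$. This threshold does not depend on~$\tau$, so neither does
the number of actuators and sensors required for the explicit gains.

\section{Concluding remarks}\label{S:concl}
For exponentially stabilizable and detectable equations in the class considered here, with
a known input delay, the smallest controller order that works in all cases is exactly one.
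Restricting the order to one does not lower the supremum of the attainable rates.

The reduction concerns the computations that involve the measurements. The gains still
depend on the model. Once the finite set~$\mathcal P$ is known, the schedule for a block
is selected from the values of~$\Arc$ on a future interval of bounded length, which is in
general longer than~$\tau$. The proof of Theorem~\ref{T:main} gives no quantitative bound
on this length, on the size of the gains, on~$C$, or on~$\delta^{-1}$, and these may be
large. We have not determined whether order one also suffices at the limiting
rate~$\mu=\mu_0$, or whether the observer can be removed from Corollary~\ref{C:obs}.

\appendix
\section*{Appendix}
\begin{proof}[Proof of Lemma~\ref{L:comp}]
Define $\mathbf M_s\colon H\times\bU\to H\times\bY$ by
$\mathbf M_s(z,\psi)\coloneqq(y(s+h),Wy(s+\cdot))$, where~$y$ solves~\eqref{sys-f}
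with~$f=B\psi(\cdot-s)$. The operators~$\bA_s$, $\bB_s$, $\bW_s$ are blocks
of~$\mathbf M_s$, so it suffices to prove the assertions for~$\mathbf M_s$.

We first show that the images of the unit ball under all the~$\mathbf M_s$ lie in one
compact set. Let $\alpha_1\le\alpha_2\le\dots$ be the eigenvalues of~$A$. Let~$Q_N$ be the
projection that removes the first~$N$ eigenvectors. It is orthogonal in each of~$V$, $H$,
and~$V'$, and it tends strongly to zero. Since~$B$ and~$W$ are compact,
\[
\|Q_NB\|_{\clL(\R^m,V')}\to0,\qquad\|WQ_N\|_{\clL(V,Y)}\to0.
\]
If~$H$ is finite-dimensional, then~$Q_N=0$ for large~$N$ and the next estimate is not
needed. Otherwise put~$\alpha\coloneqq\alpha_{N+1}$ and test the equation with~$Q_Ny$. Using
$\alpha|Q_Ny|_H^2\le|Q_Ny|_V^2$, we find
\[
\tfrac12\tfrac{\rmd}{\rmd t}|Q_Ny|_H^2+|Q_Ny|_V^2
\le\bigl(\Crc\alpha^{-\frac12}|y|_V+\Crc|y|_H+\|Q_NB\||\psi|\bigr)|Q_Ny|_V,
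\]
and hence
\[
\tfrac{\rmd}{\rmd t}|Q_Ny|_H^2+\alpha|Q_Ny|_H^2
\le3\Crc^2\bigl(\alpha^{-1}|y|_V^2+|y|_H^2\bigr)+3\|Q_NB\|^2|\psi|^2.
\]
For~$(z,\psi)$ in the unit ball, integration and~\eqref{energy} give
\[
|Q_Ny(s+h)|_H^2\le\e^{-\alpha h}+C\alpha^{-1}+3\|Q_NB\|^2,\qquad
|WQ_Ny(s+\cdot)|_{\bY}\le C\|WQ_N\|.
\]
Both bounds are independent of~$s$ and tend to zero as~$N\to\infty$. For fixed~$N$, the
functions~$(\Id-Q_N)y(s+\cdot)$ take values in a finite-dimensional subspace of~$V$ and
are bounded in~$H^1((0,h);V)$, by~\eqref{energy}. So they form a relatively compact subset
of~$C([0,h];V)$. Thus the union of the images is totally bounded.

Integration by parts shows that $\mathbf M_s^*(z,\varphi)=(x(s),B^*x(s+\cdot))$, where
\[
-\dot x+Ax+\Arc^*x=W^*\varphi(\cdot-s),\qquad x(s+h)=z.
\]
The bound in Assumption~\ref{A:Arc} is symmetric in its two arguments, and
$W^*\in\clL(Y,V')$ and~$B^*\in\clL(V,\R^m)$ are compact. These are the only properties
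used above. After reversing time, we conclude that the images of the unit ball under all
the~$\mathbf M_s^*$ also lie in one compact set.

Given~$\varepsilon>0$, there are therefore orthogonal projections~$\Pi$ and~$\Pi'$ of finite
rank with $\|(\Id-\Pi)\mathbf M_s\|\le\varepsilon$ and
$\|\mathbf M_s(\Id-\Pi')\|\le\varepsilon$ for all~$s\ge0$. So~$\mathbf M_s$ lies
within~$2\varepsilon$ of~$\Pi\mathbf M_s\Pi'$. The latter operators form a bounded subset of
a finite-dimensional space. Hence $\{\mathbf M_s\mid s\ge0\}$ is a totally bounded set of
compact operators.
\end{proof}

\end{document}
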